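# ON THE SMOOTHNESS OF APPROXIMATES WHICH CONSERVE SADDLE POINTS: SECOND AND HIGHER DERIVATIVES IN SEPARABLE REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau–Yosida approximate replaces a closed proper convex-concave function by a $C^1$ one with the same saddle points. The operation is order preserving, commutes with translations, moves 1-Lipschitz functions by a bounded amount, and is continuous for Mosco epi/hypo-convergence. We determine when an operator with these properties can produce more derivatives, on a product of two separable reflexive Banach spaces. Class $C^2$ is attainable if and only if both spaces have an equivalent $C^2$ norm and contain no copy of $\ell^2$. It is thus attainable on $\ell^p$ for $2<p<\infty$, but not on $\ell^2$. A locally Hölder second derivative is attainable only in finite dimension. There one reaches $C^\infty$, with derivative bounds of optimal order in the dimension.

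## 1. INTRODUCTION

Attouch, Azé and Wets [3] single out two features of infimal convolution: it regularizes, and it conserves solutions. For a closed proper convex-concave function $L$ on suitably renormed reflexive spaces, they prove that

$$L_{\lambda,\mu}(x,y)=\inf_\xi\sup_\eta\Big\{L(\xi,\eta)+\frac1{2\lambda}\|x-\xi\|^2-\frac1{2\mu}\|y-\eta\|^2\Big\}\tag{1.1}$$

is of class $C^1$, has the saddle points and saddle value of $L$, and depends continuously on $L$. This approximate is still a working tool in minimax optimization [14].

Already for $L(x,y)=|x|$ on the real line, (1.1) is not twice differentiable. Much work has gone into finding assumptions on the data which restore a second derivative (see [16]). We keep the data arbitrary and ask instead:

*How much smoothness can any operator produce, if it retains the structural properties of (1.1)?*

We call such an operator a *regularization* (Definition 2.1). For functions on $X\times Y$, with $X$ and $Y$ separable and reflexive, the answer is as follows.

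- A regularization of class $C^2$ exists if and only if each of $X$, $Y$ has an equivalent $C^2$ norm and no subspace isomorphic to $\ell^2$ (Theorem 5.2). It can then be chosen so that Mosco epi/hypo-convergence implies norm convergence of the second derivatives at each point (Theorem 4.3).
- A regularization with locally Hölder second derivatives exists if and only if $X$ and $Y$ are finite dimensional (Theorem 6.4).
- In Euclidean dimension $d$ there is a one-to-one, bicontinuous regularization of class $C^\infty$. Its derivatives of order $r\ge2$ are bounded by $\kappa_rd^{(r-2)/2}$, independently of $L$. This power of $d$ is optimal for a given approximation error (Theorem 6.2).

The choice $Y=\{0\}$ gives the corresponding statements for convex functions and their minimizers.

The closest earlier results are these. The Lasry–Lions method [15], [2] and the self-dual smoothings of [13], [7] stop at the first derivative. Wells [20] and Nemirovskii and Semenov [17] found obstructions in Hilbert space to smoothing with uniform control of second derivatives. Without such control, Deville, Fonf and Hájek [9] approximate norms on $\ell^2$ by smooth ones, uniformly on bounded sets. Azagra and Ferrera [5] realize each closed convex subset of a separable Banach space as the set of minimizers of a $C^\infty$ convex function.

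Uniform convex approximation on the whole space is possible in class $C^\infty$ in finite dimension (Azagra [4]). It is possible in class $C^1$ when the dual norm is locally uniformly rotund (Azagra and Mudarra [6]). The latter paper reduces the $C^r$ problem to Lipschitz convex functions. To our knowledge the case $r=2$ was open even on $\ell^2$. Theorem 5.2 settles this Lipschitz problem in all separable reflexive spaces, negatively for $\ell^2$.

Our construction takes an infimal convolution with a kernel that vanishes on a compact convex set, and then averages over that same set. Averaging along a total sequence of directions, and the first step of Lemma 4.1, are devices of Fabian, Whitfield and Zizler [12]. They yield Gâteaux second derivatives. The passage to Fréchet derivatives rests on inequality (3.6). The positive cone used in Section 5 is a classical test object (see [20]), and Lemma 6.1 uses Lindeberg's replacement argument.

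## 2. SADDLE FUNCTIONS AND REGULARIZATION OPERATORS

Throughout, $X$ and $Y$ are real separable reflexive Banach spaces, and $Z=X\times Y$ has the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Derivatives are Fréchet derivatives unless otherwise stated. A $C^2$ norm is a norm of class $C^2$ away from the origin.

### 2.1. Duality scheme

We represent each class of closed proper convex-concave functions by its member

$$L(x,y)=\inf_{q\in Y^*}\{F(x,q)-\langle q,y\rangle\},\tag{2.1}$$

and call it a *saddle function*. Its *parent* $F(x,q)=\sup_y\{L(x,y)+\langle q,y\rangle\}$ is closed, proper and convex on $X\times Y^*$ (see [3, §2.1]). Every finite continuous convex-concave function is of this form. We have

$$\sup_yL(x,y)=F(x,0),\qquad \inf_xL(x,y)=-F^*(0,y).\tag{2.2}$$

For $\zeta=(\xi,\eta)\in Z$ and $w=(p,q)\in Z^*$, write

$$w\in A\zeta\iff(p,\eta)\in\partial F(\xi,q).$$

In that case $L(\zeta)=F(\xi,q)-\langle q,\eta\rangle$. Moreover $p$ is a subgradient of $L(\cdot,\eta)$ at $\xi$, and $q$ is a subgradient of $-L(\xi,\cdot)$ at $\eta$. The operator $A$ is monotone. Its zero set is the closed convex set $\Sigma$ of saddle points of $L$.

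### 2.2. Convergence

We write $L^n\to L$ for extended Mosco epi/hypo-convergence. By [3, Theorem 2.4], it is equivalent to Mosco convergence of the parents.

We use Attouch's theorem [1] in the following form. If $F^n\to F$ in the sense of Mosco and $v^*\in\partial F(v)$, then there are $v_n^*\in\partial F^n(v_n)$ such that $v_n\to v$ and $v_n^*\to v^*$ in norm, and $F^n(v_n)\to F(v)$.

### 2.3. Regularizations

**Definition 2.1.** *A regularization on $Z$ is a map $\mathcal R$ from saddle functions to finite continuous convex-concave functions with the following properties.*

*(R1) If $L\le L'$, then $\mathcal RL\le\mathcal RL'$.*

*(R2) $\mathcal R(L(\cdot+z)+t)=(\mathcal RL)(\cdot+z)+t$ for $z\in Z$ and $t\in\mathbf R$.*

*(R3) $L$ and $\mathcal RL$ have the same saddle points. If $L$ has a saddle value, then $\mathcal RL$ has the same one.*

*(R4) There is $\gamma>0$ such that $|\mathcal RL-L|\le\gamma$ whenever $L$ is finite and 1-Lipschitz.*

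*(R5) If $L^n\to L$, then $\mathcal RL^n\to\mathcal RL$ pointwise.*

*It is of class $C^r$ if every $\mathcal RL$ is of class $C^r$.*

The model is (1.1); see [3, Theorems 5.1 and 5.2]. A regularization generates the family

$$\mathcal R_\lambda L(z)=\lambda\,\mathcal R\big(\lambda^{-1}L(\lambda\,\cdot)\big)(z/\lambda),\qquad\lambda>0,\tag{2.3}$$

for which (R4) holds with the constant $\lambda\gamma$.

### 2.4. Two results on Banach spaces

*Stegall's principle* ([19]; see [8] for this form). Let $G$ be proper and lower semicontinuous on a reflexive space, with $G\ge\alpha\|\cdot\|-\beta$ for some $\alpha>0$. Then, for some continuous linear form $p$, the function $G-p$ has a strong minimum. This means a minimizer to which every minimizing sequence converges.

*Dvoretzky's theorem* [11]. For every infinite dimensional Banach space $N$ and every $n$, there is a linear map $J:\mathbf R^n\to N$ with $|v|_2\le\|Jv\|\le2|v|_2$.

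## 3. AVERAGED INFIMAL CONVOLUTION: CONSERVATION OF SADDLE ELEMENTS AND CONTINUITY

Call $\varphi:X\to\mathbf R$ *admissible* if it is even, convex and $C^2$, vanishes at $0$, and satisfies, for some positive constants $M,\alpha,\beta$,

$$\|D^2\varphi\|\le M,\qquad\varphi\ge\alpha\|\cdot\|^2-\beta,\qquad D\varphi:X\to X^*\text{ is a homeomorphism.}\tag{3.1}$$

In particular $\varphi>0$ away from $0$.

In this section we are given admissible functions $\varphi_X,\varphi_Y$ with a common $M$. We are also given symmetric probability measures $\mu_X,\mu_Y$ whose supports $K_X,K_Y$ are compact and convex. Put

$$\Phi(x,y)=\varphi_X(x)+\varphi_Y(y),\qquad K=K_X\times K_Y,\qquad\mu=\mu_X\otimes\mu_Y,$$

and let $\sigma_K$ be the support function of $K$. The kernels

$$k(x)=\min_{c\in K_X}\varphi_X(x-c),\qquad l(y)=\min_{c\in K_Y}\varphi_Y(y-c)$$

are convex and nonnegative, and vanish on $K_X$ and $K_Y$ respectively. They and their conjugates are finite, continuous and grow quadratically. Define

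$$u(x,y)=\inf_{\xi,q}\{F(\xi,q)+k(x-\xi)+l^*(q)-\langle q,y\rangle\},\qquad \mathcal RL(z)=\int u(z+c)\,d\mu(c).\tag{3.2}$$

The function $u$ is convex in $x$ and concave in $y$. It is the analogue of (1.1) for the kernels $k$ and $l$. Fenchel's inequality gives, for all $\xi,\eta,p,q$,

$$\langle p,x\rangle-F^*(p,\eta)-k^*(p)-l(y-\eta)\ \le\ u(x,y)\ \le\ F(\xi,q)+k(x-\xi)+l^*(q)-\langle q,y\rangle.\tag{3.3}$$

**Proposition 3.1.** *The function $u$ is finite and differentiable. Put $T=(D_xu,-D_yu)$ and $a=(D\Phi)^{-1}\circ T$.*

*(a) Every $z\in Z$ can be written*

$$z=\zeta+\hat c+a(z),\qquad Tz\in A\zeta,\quad\hat c\in K,\quad\langle Tz,\hat c\rangle=\sigma_K(Tz).\tag{3.4}$$

*Moreover, with $\kappa$ independent of $L$ and $z$,*

$$u(z)=L(\zeta)+k(x-\xi)-l(y-\eta),\qquad\|z-\zeta\|\le\kappa(1+\|Tz\|).\tag{3.5}$$

*(b) If $Q$ is the mean of $D^2\Phi$ over the segment $[a(z'),a(z)]$, then*

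$$\|Tz-Tz'\|^2\le M\,Q(z-z',z-z').\tag{3.6}$$

*In particular $T$ is $M$-Lipschitz and $a$ is continuous.*

*Proof.* (a) Suppose $c$ realizes $k(x)$. Then $\varphi_X(\cdot-c)$ touches the convex function $k$ from above at $x$. Hence $k$ is differentiable at $x$, with derivative $D\varphi_X(x-c)$. By the optimality of $c$, this linear form attains its maximum over $K_X$ at $c$. The same holds for $l$.

By coercivity, the infimum in (3.2) is attained at some $(\xi,q)$. The sum rule provides $p$ and $\eta$ with

$$(p,\eta)\in\partial F(\xi,q),\qquad p=Dk(x-\xi),\qquad q=Dl(y-\eta).$$

With these choices, both inequalities in (3.3) are equalities at $z$. Both bounds have the derivative $(p,-q)$ there. Thus $u$ is differentiable at $z$ and $Tz=(p,q)$. This gives (3.4) and the identity in (3.5). The estimate in (3.5) follows from

$$\langle Tz,a(z)\rangle\ge\Phi(a(z))\tag{3.7}$$

and the quadratic growth of $\Phi$.

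(b) Put $h=z-z'$ and $v=a(z)-a(z')$, so that $Tz-Tz'=Q(v,\cdot)$. By (3.4), the products $\langle Tz-Tz',\zeta-\zeta'\rangle$ and $\langle Tz-Tz',\hat c-\hat c'\rangle$ are nonnegative. Hence $Q(v,v)\le Q(v,h)$.

The Cauchy–Schwarz inequality for $Q$ now gives $Q(v,v)\le Q(h,h)$. It also gives $\|Q(v,\cdot)\|^2\le MQ(v,v)$. ∎

**Theorem 3.2.** *The operator $\mathcal R$ of (3.2) is a regularization. If $L^n\to L$, then $u^n\to u$ and $T^n\to T$ uniformly on compact sets. For every saddle function $L$, we have $\mathcal R_\lambda L\to L$ as $\lambda\to0$.*

*Proof.* Properties (R1) and (R2) follow from (3.2). If $L$ is 1-Lipschitz, both components of $Tz$ have norm at most 1. Then (3.5) bounds $|u-L|$ uniformly, and (R4) follows because $K$ is bounded.

*Conservation.* Apply (3.3) at the point $z+c$, where $c\in K$, with $\xi=x$ and $\eta=y$. Integrating in $c$ gives

$$\langle p,x\rangle-F^*(p,y)-k^*(p)\le\mathcal RL(x,y)\le F(x,q)-\langle q,y\rangle+l^*(q).\tag{3.8}$$

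For $p=0$ and $q=0$ this reads

$$\inf_\xi L(\xi,y)\le\mathcal RL(x,y)\le\sup_\eta L(x,\eta).$$

Hence a saddle value or saddle point of $L$ is also one of $\mathcal RL$.

For the converse, put

$$S(z)=(D_x\mathcal RL,-D_y\mathcal RL)(z)=\int T(z+c)\,d\mu(c),\tag{3.9}$$

and suppose that $S(z)=0$. For $c\in K$ let $w_c=T(z+c)$, and let $\zeta_c$ be given by (3.4) at $z+c$. The $\zeta_c$ are bounded. By (3.4) and (3.7),

$$\langle w_c,\zeta_c-z\rangle=\langle w_c,c\rangle-\sigma_K(w_c)-\langle w_c,a(z+c)\rangle\le-\Phi(a(z+c)).$$

Let $\mu_j$ be finitely supported probability measures on $K$ converging weakly to $\mu$. Integrating $\langle w_c-w_{c'},\zeta_c-\zeta_{c'}\rangle\ge0$ against $\mu_j\otimes\mu_j$, we obtain

$$\Big\langle\int w_c\,d\mu_j,\int(\zeta_c-z)\,d\mu_j\Big\rangle\le\int\langle w_c,\zeta_c-z\rangle\,d\mu_j\le-\int\Phi(a(z+c))\,d\mu_j.$$

The left side tends to $0$. As $\mu$ has support $K$, it follows that $a$, and therefore $T$, vanishes on $z+K$.

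By (3.4), $\Sigma$ is then nonempty and $z+K\subset\Sigma+K$. Taking support functions and cancelling $\sigma_K$ gives $z\in\Sigma$. This proves (R3).

*Continuity.* Let $L^n\to L$. Fix $z$, decomposed as in (3.4), and put $w=Tz$. Attouch's theorem gives $w_n\in A^n\zeta_n$ with $(\zeta_n,w_n)\to(\zeta,w)$ and $F^n(\xi_n,q_n)\to F(\xi,q)$. By Fenchel's equality, also $(F^n)^*(p_n,\eta_n)\to F^*(p,\eta)$. Inserting these points in (3.3) for $u^n$ shows that $u^n(z)\to u(z)$.

Next let $w_n'=T^nz$, and let $\zeta_n'$ be the corresponding point in (3.4). As in the proof of Proposition 3.1(b),

$$M^{-1}\|w_n'-w\|^2\le\langle w_n'-w,a^n(z)-a(z)\rangle\le\langle w_n'-w,\zeta-\zeta_n'\rangle.$$

We have $\langle w_n'-w_n,\zeta_n-\zeta_n'\rangle\le0$. By (3.5), the right side above is therefore at most $o(1)(1+\|w_n'-w\|)$. Thus $T^nz\to Tz$.

Since all the $T^n$ are $M$-Lipschitz, both convergences are uniform on compact sets. Property (R5) follows.

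*Approximation.* Let $F_\lambda$ be the parent of $\mathcal R_\lambda L$. Rescaling (3.8) gives

$$F_\lambda(x,q)\le F(x,q)+\lambda l^*(q),\qquad F_\lambda^*(p,y)\le F^*(p,y)+\lambda k^*(p).$$

The first inequality gives the upper condition of Mosco convergence, with constant sequences. The second, combined with Fenchel's inequality, gives the lower condition along weakly convergent sequences. ∎

## 4. REGULARIZATION OF CLASS $C^2$ IN SPACES WITH A $C^2$ NORM AND NO COPY OF $\ell^2$

**Lemma 4.1.** *Suppose $X$ has an equivalent $C^2$ norm. Then it has an equivalent norm $\nu$ such that $\nu^2$ has a Lipschitz derivative, and it carries an admissible function.*

*Proof.* Using the $C^2$ norm, put $\psi(x)=(\|x\|-1)_+^3$. By Stegall's principle, some $\psi-p$ has a strong minimum at a point $x_0$. The even convex $C^2$ function

$$\chi(x)=\psi(x_0+x)+\psi(x_0-x)-2\psi(x_0)$$

then has a strong minimum at $0$. For small $\delta>0$, the set $\{\chi\le\delta\}$ lies in a ball on which $D\chi$ and $D^2\chi$ are bounded. Its gauge $\nu$ is an equivalent norm.

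On $\{\nu=1\}$ we have $D\chi(x)x\ge\delta$. By the implicit function theorem, $\nu$ is a $C^2$ norm, and on this sphere

$$D^2\nu(x)(h,h)=\frac{D^2\chi(x)(h',h')}{D\chi(x)x},\qquad h'=h-(D\nu(x)h)\,x.$$

By homogeneity, $\|D^2\nu(x)\|\le\kappa/\nu(x)$. Thus $\nu^2$ has a Lipschitz derivative.

Let $\theta(0)=\theta'(0)=0$ and $\theta''(t)=\min(t,1)$ for $t\ge0$. The function $\varphi_0=\theta\circ\nu$ is convex and grows quadratically. It satisfies $\|D^2\varphi_0\|\le\kappa'\min(\nu,1)$ away from the origin, so it is $C^2$ on all of $X$.

Take a dense sequence $(x_j)_{j\ge1}$ with $x_1=0$, and put

$$\varphi(x)=\sum_j2^{-j}\big[\varphi_0(x-x_j)+\varphi_0(x+x_j)-2\varphi_0(x_j)\big].$$

Each bracket is even, convex and nonnegative, and vanishes with its derivative at $0$. Their second derivatives are uniformly bounded. Hence $\varphi$ is $C^2$, $D^2\varphi$ is bounded, and $\varphi\ge\varphi_0$. By coercivity and reflexivity, $D\varphi$ is onto.

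Suppose $D\varphi(a_n)\to D\varphi(a)$. Then $(a_n)$ is bounded, so $\langle D\varphi(a_n)-D\varphi(a),a_n-a\rangle\to0$. Every summand of $\varphi$ contributes a nonnegative amount to this product. Thus, for each $j$,

$$\langle D\varphi_0(a_n-x_j)-D\varphi_0(a-x_j),a_n-a\rangle\to0.$$

Since $D\varphi_0$ is Lipschitz and $x_j$ can be taken arbitrarily close to $a$, we obtain

$$\varphi_0(a_n-a)\le\langle D\varphi_0(a_n-a),a_n-a\rangle\to0.$$

So $a_n\to a$. This shows that $D\varphi$ is one-to-one and has a continuous inverse. ∎

**Lemma 4.2.** *Suppose moreover that $X$ contains no copy of $\ell^2$. Let $Q$ be a bounded nonnegative symmetric bilinear form on $X$. For each $\varepsilon>0$ there is a closed subspace of finite codimension on which $Q(h,h)\le\varepsilon\|h\|^2$.*

*Proof.* We may use the norm $\nu$. Suppose the assertion fails for some $\varepsilon$. Choose unit vectors $h_n$ inductively so that $Q(h_n,h_n)>\varepsilon$, $Q(h_n,h_m)=0$ for $m<n$, and

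$$|D(\nu^2)(x)h_n|\le2^{-n}\nu(x)\qquad\text{for }x\in\operatorname{span}(h_1,\dots,h_{n-1}).$$

To meet the last condition, it suffices that $h_n$ annihilate a finite $2^{-n}$-net of the image under $D(\nu^2)$ of the unit sphere of this span. So only finitely many linear conditions are imposed at each step.

For $s_n=\sum_{i\le n}t_ih_i$, the Lipschitz continuity of $D(\nu^2)$ gives

$$\nu(s_n)^2\le\nu(s_{n-1})^2+2^{-n}\nu(s_{n-1})|t_n|+\kappa t_n^2\le(1+4^{-n})\,\nu(s_{n-1})^2+(\kappa+1)t_n^2.$$

Hence $\nu(s_n)^2\le\kappa'\sum t_i^2$. On the other hand,

$$\|Q\|\,\nu(s_n)^2\ge Q(s_n,s_n)\ge\varepsilon\sum t_i^2.$$

So the $h_n$ span a copy of $\ell^2$, a contradiction. ∎

**Theorem 4.3.** *Suppose that each of the separable reflexive spaces $X$, $Y$ has an equivalent $C^2$ norm and contains no copy of $\ell^2$. Then $Z$ has a regularization $\mathcal R$ of class $C^2$ such that $\mathcal R_\lambda L\to L$ for every saddle function $L$. Moreover, if $L^n\to L$ and $z_n\to z$, then*

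$$D^j\mathcal RL^n(z_n)\to D^j\mathcal RL(z)\quad\text{in norm, for }j=0,1,2.$$

*Proof.* Take $\varphi_X,\varphi_Y$ from Lemma 4.1. Choose vectors $e_i\in X$ with dense span and $\sum\|e_i\|<\infty$. Let $t_i$ be independent random variables with an even $C^\infty$ density $b$ that is positive exactly on $(-1,1)$. Let $\mu_X$ be the law of $\sum t_ie_i$. Its support $\{\sum\tau_ie_i:|\tau_i|\le1\}$ is compact and convex.

Define $\mu_Y$ in the same way, and let $(e_i)$ now denote the two sequences merged in $Z$. Theorem 3.2 applies and settles the cases $j=0,1$. It remains to study the $M$-Lipschitz map $S$ of (3.9).

*Gâteaux derivatives.* Let $h=\sum_{i\le m}h_ie_i$. Replacing $z$ by $z+sh$ in (3.9) amounts to replacing the density of $t_i$ by $b(\cdot-sh_i)$ for $i\le m$. Therefore

$$\frac d{ds}S(z+sh)\Big|_{s=0}=\sum_{i\le m}h_i\int T(z+c)\,d\mu_i(c),\tag{4.1}$$

where the $\mu_i$ are finite signed measures on $K$, independent of $L$ and $z$.

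Such vectors $h$ are dense and $S$ is $M$-Lipschitz. So $S$ has a Gâteaux derivative $S'(z)$ at every point, of norm at most $M$. Put

$$B_n=(S^n)'(z_n)-S'(z).$$

By (4.1), Theorem 3.2 and density,

$$\|B_n\|\le2M,\qquad B_nh\to0\quad\text{for every }h\in Z.\tag{4.2}$$

*Convergence in norm.* Apply (3.6) to the points $z+c+sh$ and $z+c$. Integrate in $c$, divide by $s^2$ and let $s\to0$. By Jensen's inequality and the continuity of $a$ and $D^2\Phi$,

$$\|S'(z)h\|^2\le MQ_z(h,h),\qquad Q_z=\int D^2\Phi(a(z+c))\,d\mu(c).\tag{4.3}$$

The same inequality holds for $(S^n)'(z_n)$, with a form $Q^n_{z_n}$. Since $(D\Phi)^{-1}$ is continuous, $a^n(z_n+c)\to a(z+c)$ for each $c$. By dominated convergence, $Q^n_{z_n}\to Q_z$ in norm.

The form $Q_z$ is the direct sum of a form on $X$ and a form on $Y$. Given $\varepsilon>0$, Lemma 4.2 provides a closed subspace $N\subset Z$ of finite codimension on which $MQ_z(h,h)\le\varepsilon^2\|h\|^2$. By (4.3), for all large $n$,

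$$\|B_nh\|\le3\varepsilon\|h\|\qquad(h\in N).\tag{4.4}$$

Let $h_n$ be any unit vectors. Along a subsequence they converge weakly to some $h$. Since $Z/N$ is finite dimensional, $\operatorname{dist}(h_n-h,N)\to0$. Then (4.2) and (4.4) give $\limsup\|B_nh_n\|\le6\varepsilon$ along this subsequence. The argument applies to every subsequence and every $\varepsilon$, so $\|B_n\|\to0$.

Taking $L^n=L$, we find that $S'$ is norm continuous. Hence $S$ is $C^1$ and $\mathcal RL$ is $C^2$. The general case is the assertion for $j=2$. ∎

**Comment.** At a saddle point $z$, the map $T$ vanishes on $z+K$. So (4.1) gives $D^2\mathcal RL(z)=0$, and the theorem does not supply an invertible Hessian for Newton's method.

This degeneracy is forced by conservation and the convergence of second derivatives. Indeed, a closed proper convex function $f$ is the Mosco limit of $f_\varepsilon=\min_{\|v\|\le\varepsilon}f(\cdot+v)$. By (R3), each $\mathcal Rf_\varepsilon$ is constant near every minimizer of $f$.

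## 5. THE OBSTRUCTION IN HILBERT SPACE. EQUIVALENCE BETWEEN $C^2$ REGULARIZATION AND $C^2$ CONVEX APPROXIMATION

In this section $(e_i)$ is the canonical basis of $\ell^2$ and $P$ is its positive cone. A *second order expansion* of $g$ at $x$ is a formula

$$g(x+h)=g(x)+\langle p,h\rangle+Q(h,h)+o(\|h\|^2),$$

with $p$ and $Q$ bounded.

**Proposition 5.1.** *Let $g:\ell^2\to\mathbf R$ be nondecreasing in each coordinate. Suppose that, for some $p_0\in\ell^2$, $\alpha>0$ and $\beta\in\mathbf R$,*

$$g(x)\ge\langle p_0,x\rangle+2\alpha\|x\|-\beta\qquad(x\in P).$$

*Then there is a point at which $g$ has no second order expansion.*

*Proof.* Suppose that $g$ has an expansion everywhere; in particular $g$ is continuous. At any point $x$, monotonicity gives, for $t>0$,

$$g(x+te_i)-g(x)\le g(x+te_i)-g(x-te_i)=2t\langle p,e_i\rangle+o(t^2).$$

The remainder is uniform in $i$. Since $e_i\to0$ weakly,

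$$\limsup_{i\to\infty}\,[g(x+te_i)-g(x)]\le o(t^2).\tag{5.1}$$

Let $G(x)=g(x)-\langle p_0,x\rangle-\alpha\sqrt{1+\|x\|^2}$ on $P$, and $G=+\infty$ elsewhere. By Stegall's principle, a linear perturbation of $G$ attains its minimum at some $x\in P$.

Compare $x$ with $x+te_i\in P$ and let $i\to\infty$. The linear terms disappear, and (5.1) leaves

$$\alpha\Big(\sqrt{1+\|x\|^2+t^2}-\sqrt{1+\|x\|^2}\Big)\le o(t^2).$$

This is false for small $t$. ∎

**Theorem 5.2.** *Let $X$ and $Y$ be separable reflexive Banach spaces. The following are equivalent.*

*(i) $X\times Y$ has a regularization of class $C^2$.*

*(ii) Every Lipschitz convex-concave function is a limit, uniformly on $X\times Y$, of convex-concave functions of class $C^2$.*

*(iii) On each of $X$ and $Y$, every Lipschitz convex function differs from some $C^2$ convex function by a bounded function.*

*(iv) Each of $X$ and $Y$ has an equivalent $C^2$ norm and contains no copy of $\ell^2$.*

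*Proof.* (iv) ⇒ (i) is Theorem 4.3.

(i) ⇒ (ii). Normalize the Lipschitz constant and use (2.3).

(ii) ⇒ (iii). Apply (ii) to the functions $f(x)$ and $-f(y)$, and restrict the approximants to the factors.

(iii) ⇒ (iv). We treat $X$. Let $g$ be $C^2$ and convex, with $g-\|\cdot\|$ bounded. After symmetrization we may assume that $g$ is even. The gauge of $\{g\le g(0)+1\}$ is an equivalent norm. On its unit sphere $Dg(x)x\ge1$, so it is a $C^2$ norm by the implicit function theorem.

Now suppose that $J:\ell^2\to X$ is an isomorphic embedding. Let $f=\operatorname{dist}(\cdot,-JP)$, and take a $C^2$ convex function $g$ with $g-f$ bounded.

The function $g\circ J$ is convex and bounded above on each ray $\{x-te_i:t\ge0\}$. It is therefore nondecreasing in each coordinate. For $x\in P$ we have $\operatorname{dist}(x,-P)=\|x\|$, so that $f(Jx)\ge2\alpha\|x\|$ for some $\alpha>0$. This contradicts Proposition 5.1. ∎

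**Comments**

(1) Among the spaces $\ell^p$ with $1<p<\infty$, condition (iv) holds exactly for $p>2$ (see [10, Chapter V] for the smoothness of their norms). It fails for every $L^p(0,1)$, since these spaces contain $\ell^2$.

(2) Theorem 5.2 shows that whenever Lipschitz convex functions can be approximated one at a time, all saddle functions can be regularized by a single operator. Exact conservation and continuity come at no further cost.

(3) On $\ell^2$, properties (R1) and (R2) alone exclude class $C^2$. Let $f(x)=\|x_+\|$ and $g=\mathcal Rf$. These two properties make $g$ nondecreasing in each coordinate. They also give $\mathcal R\langle p,\cdot\rangle=\langle p,\cdot\rangle+\text{const}$.

Hence $g^*$ is finite on $P_1=\{p\in P:\|p\|\le1\}$. By Baire's theorem it is bounded above on a nonempty relatively open subset of $P_1$, and so on some set $p_0+2\alpha P_1$. This is the lower bound required in Proposition 5.1.

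## 6. HIGHER DERIVATIVES: CLASS $C^\infty$ IN FINITE DIMENSION AND FAILURE OF HÖLDER CONTINUITY IN INFINITE DIMENSION

Write

$$\Delta_h^rg(x)=\sum_{j=0}^r(-1)^{r-j}\binom rjg(x+jh).$$

On Euclidean $\mathbf R^n$, with canonical basis $(e_i)$, consider the 1-Lipschitz convex function

$$\psi_n(v)=n^{-1/2}\sum_i(v_i)_+=\max_{I\subset\{1,\dots,n\}}n^{-1/2}\sum_{i\in I}v_i.$$

**Lemma 6.1.** *Let $r\ge2$ and $B>0$, and suppose that $|g-\psi_n|\le B$ on $\mathbf R^n$. Put $s=2^{r+1}B/\sqrt n$. Then $\Delta^r_{se_i}g(v)\ge2^rB/n$ for some $v$ and $i$.*

*Proof.* Give the point $s(j-r+1)$ the mass $2^{1-r}\binom rj$, for $0\le j\le r$. The points with $r-j$ even form a probability measure $\pi_+$. The others form a probability measure $\pi_-$.

The integral of $\psi_n$ is $0$ under $\pi_-^{\otimes n}$, and $2^{1-r}s\sqrt n=4B$ under $\pi_+^{\otimes n}$. Passing from the first measure to the second therefore raises the integral of $g$ by at least $2B$.

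Make this passage one factor at a time. Some step, say the $i$-th, raises the integral by at least $2B/n$. That increment is $2^{1-r}$ times an average of values of $\Delta^r_{se_i}g$. ∎

Below, $\|D^rg(z)\|$ denotes the supremum of $|\partial_e^rg(z)|$ over unit vectors $e$.

**Theorem 6.2.** *Let $X$ and $Y$ be Euclidean, with $d=\dim Z\ge1$. There is a regularization of class $C^\infty$, with $\gamma=5$, which has the following properties.*

*(a) $\|D^r\mathcal RL\|\le\kappa_rd^{(r-2)/2}$ on $Z$, for every $L$ and $r\ge2$, where $\kappa_r$ depends only on $r$.*

*(b) $\mathcal R$ is one-to-one.*

*(c) $L^n\to L$ if and only if $\mathcal RL^n\to\mathcal RL$ pointwise. All derivatives then converge locally uniformly.*

*Conversely, for every regularization of class $C^r$, $r\ge2$, with constant $\gamma$, there is a 1-Lipschitz $L$ such that*

$$\sup_Z\|D^r\mathcal RL\|\ge2^{-r^2}\gamma^{1-r}(d/2)^{(r-2)/2}.\tag{6.1}$$

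*Proof.* Use $\frac12\|\cdot\|^2$ as the admissible function on both factors, so that $M=1$.

On a factor of dimension $m\ge1$, let $\Gamma$ be the centred Gaussian density with covariance $I/(16m)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ which equals 1 on $[0,1/8]$ and is positive exactly on $[0,1/4)$. Define the probability densities

$$\rho_0(x)=c_0\,\chi(\|x\|^2)\,\Gamma(x),\qquad\rho_1(x)=c_1\,e^{-\|x\|^2}(\rho_0*\rho_0)(x).$$

Markov's inequality gives $c_0\le2$. The support of $\rho_1$ is the closed unit ball, so $c_1\le3$.

For a unit vector $e$, the quantity $m^{-j/2}\|\partial_e^j\Gamma\|_{L^1}$ depends only on $j$. By Leibniz' rule, the corresponding quantities for $\rho_0$ and $\rho_1$ are bounded independently of $m$. The Fourier transform of $\rho_1$ is the convolution of a Gaussian with $\hat\rho_0^{\,2}\ge0$, so it is everywhere positive.

Let $\rho$ be the product of these densities on $Z$, and apply Section 3. Then $\mathcal RL=u*\rho$ is $C^\infty$. For 1-Lipschitz $L$, (3.4) and (3.5) give $|u-L|\le2\sqrt2+\frac12$. Thus $|\mathcal RL-L|\le3\sqrt2+\frac12<5$.

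(a) We have $\partial_e^r\mathcal RL=\partial_e^2u*\partial_e^{r-2}\rho$, and $|\partial_e^2u|\le1$ almost everywhere.

(b) The function $u$ has at most quadratic growth, and $\hat\rho$ is smooth and nowhere zero. So $\mathcal RL$ determines $u$. By (3.2),

$$\sup_x\{\langle p,x\rangle-u(x,y)\}=k^*(p)+(F+l^*)^*(p,y),$$

where $l^*$ acts on the variable $q$. Since $k^*$ and $l^*$ are finite, $u$ determines $F$.

(c) If $L^n\to L$, then $u^n\to u$ locally uniformly. All derivatives of $u^n*\rho$ therefore converge locally uniformly.

Conversely, suppose that $\mathcal RL^n\to\mathcal RL$ pointwise. These functions have 1-Lipschitz gradients, so $\mathcal RL^n(0)$ and $S^n(0)$ are bounded. Since $T^n$ is 1-Lipschitz, $T^n(0)$ and $u^n(0)$ are bounded too. Proposition 3.1 at $z=0$ then provides bounded sequences

$$(p_n,\eta_n)\in\partial F^n(\xi_n,q_n),\qquad\text{with }F^n(\xi_n,q_n)\text{ bounded}.$$

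In finite dimension every sequence of functions has an epi-convergent subsequence [18, Theorem 7.6]. The bounds just obtained make every epi-limit $F'$ of a subsequence of $(F^n)$ proper; it is also closed and convex. By (R5) and (b), $F'=F$. Hence $L^n\to L$.

Finally, one factor has dimension $n\ge d/2$. Take $L=\psi_n(x)$ or $L=-\psi_n(y)$ accordingly. Apply Lemma 6.1, with $B=\gamma$, to the restriction of $\pm\mathcal RL$ to that factor. Since $|\Delta^r_{se_i}g|\le s^r\sup\|D^rg\|$, we obtain (6.1). ∎

Estimate (6.1) does not by itself exclude smoothness in infinite dimension, because a continuous derivative may be unbounded on a ball. Translation invariance lets us bring the bad points together.

**Proposition 6.3.** *Let $X$ be infinite dimensional. Let $\mathcal R$ map the 1-Lipschitz convex functions on $X$ to real valued functions, and satisfy (R2), (R4) and (R5). Let $\omega$ be a positive function with $\omega(t)\to0$ as $t\downarrow0$. Then there are a 1-Lipschitz convex function $f$ and nonzero vectors $h_j\to0$ such that*

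$$|\Delta^3_{h_j}\mathcal Rf(0)|>\|h_j\|^2\,\omega(\|h_j\|).\tag{6.2}$$

*Proof.* Let $\mathcal P_0$ be the set of maxima of finitely many continuous affine functions which vanish at $0$ and have Lipschitz constant less than 1. Let $\mathcal P$ be its closure for the distance $\operatorname{Lip}(f-f')$. This is a complete metric space of 1-Lipschitz convex functions vanishing at $0$.

Convergence in $\mathcal P$ is uniform on bounded sets, so it implies Mosco convergence. By (R5), the sets

$$O_j=\{f\in\mathcal P:\ |\Delta_h^3\mathcal Rf(0)|>\|h\|^2\omega(\|h\|)\text{ for some }h\text{ with }0<\|h\|<1/j\}$$

are open. By Baire's theorem it suffices to prove that each $O_j$ is dense.

Let $f\in\mathcal P_0$ and $0<\delta<1-\operatorname{Lip}f$. The function $f$ is invariant under translation by a closed subspace $N$ of finite codimension. In particular it vanishes on $N$. Choose $J:\mathbf R^n\to N$ by Dvoretzky's theorem.

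Transport to $J\mathbf R^n$ the linear forms which define $\psi_n$, and extend them to $X$ by the Hahn–Banach theorem. Their maximum $\psi$ is 1-Lipschitz and satisfies $\psi\circ J=\psi_n$. Put $g=\mathcal R(f+\delta\psi)$. By (R4),

$$|\delta^{-1}g\circ J-\psi_n|\le\gamma/\delta.$$

Lemma 6.1, with $r=3$, gives $x\in N$ and $h\neq0$ such that

$$\|h\|\le\frac{32\gamma}{\delta\sqrt n},\qquad\Delta_h^3g(x)\ge\frac{8\gamma}n\ge\frac{\delta^2}{128\gamma}\|h\|^2.\tag{6.3}$$

Let $f'=f+\delta(\psi(\cdot+x)-\psi(x))$. Then $f'\in\mathcal P_0$ and $\operatorname{Lip}(f'-f)\le\delta$. Since $f(\cdot+x)=f$, property (R2) gives

$$\mathcal Rf'=g(\cdot+x)-\delta\psi(x).$$

The last coefficient in (6.3) does not depend on $n$, while $\|h\|\to0$ as $n\to\infty$. Hence $f'\in O_j$ for large $n$. ∎

**Theorem 6.4.** *Let $X$ and $Y$ be separable reflexive Banach spaces. The following are equivalent.*

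*(i) $X\times Y$ has a regularization of class $C^\infty$.*

*(ii) $X\times Y$ has a regularization of class $C^2$ such that each $D^2\mathcal RL$ is Hölder continuous near each point, with an exponent that may depend on $L$ and on the point.*

*(iii) $X$ and $Y$ are finite dimensional.*

*Proof.* (iii) ⇒ (i) follows from Theorem 6.2. The estimate (3.5) shows that (R4) persists for the given equivalent norms.

(i) ⇒ (ii) holds because a continuous third derivative is locally bounded.

(ii) ⇒ (iii). If $X$ is infinite dimensional, apply Proposition 6.3 to the operator which sends $f$ to the restriction to $X$ of $\mathcal R(f(x))$. If $Y$ is infinite dimensional, use the restriction to $Y$ of $-\mathcal R(-f(y))$. In both cases take $\omega(t)=1/\log(2+1/t)$.

If $D^2g$ is $\alpha$-Hölder near $0$, then $\Delta_h^3g(0)=O(\|h\|^{2+\alpha})$. This contradicts (6.2). ∎

The following diagram collects the results, for separable reflexive $X$ and $Y$. Its last line is due to Attouch, Azé and Wets.

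$$\begin{array}{ccc}
\text{regularization of class }C^\infty&\overset{\text{Thm. 6.4}}{\Longleftrightarrow}&X,\ Y\text{ finite dimensional}\\[2pt]
\Updownarrow&&\\[2pt]
\text{regularization of class }C^{2,\alpha}_{\rm loc}&&\Downarrow\\[2pt]
\Downarrow&&\\[2pt]
\text{regularization of class }C^2&\overset{\text{Thm. 5.2}}{\Longleftrightarrow}&C^2\text{ norms, no copy of }\ell^2\\[2pt]
\Downarrow&&\Downarrow\\[2pt]
\text{regularization of class }C^1&\overset{[3]}{\Longleftrightarrow}&\text{no further condition}
\end{array}$$
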